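# Smoothness and Efficiency in the Simulation of Light-Tailed Sums

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the importance sampler that estimates $P(S_n/n\in A)$, for sums of nondegenerate iid light-tailed vectors in $\mathbb R^d$, by recomputing the optimal exponential tilt at every step. Tilts are confined to a compact convex set whose interior contains the initially optimal ones. This is the feedback given by the solution of the Isaacs equation of Dupuis and Wang. Blanchet, Leder and Glynn suggested that its efficiency is tied to the smoothness of that solution. We prove that all relative moments are bounded for every closed convex $A$ with nonempty interior, whatever its boundary. Suppose next that the moment generating function is finite everywhere and that $A$ is the closure of its interior. If the increments are confined to no half-space, the solution is $C^1$ if and only if all relative moments are bounded from every initial state. Without any smoothness, the $p$-th moment is logarithmically efficient up to an exponent $p_*\in[1+1/d,2]$, determined by the Minkowski symmetry of the sections of the log-moment generating function. This exponent is sharp over the exponential family generated by the increments. It equals $2$ exactly when $d=1$ or the increments are Gaussian.

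## 1 Introduction

Consider a random walk $S_n=X_1+\dots+X_n$ in $\mathbb R^d$ with iid light-tailed increments, and the problem of estimating $\alpha_n=P(S_n/n\in A)$. We measure an unbiased estimator $Y_n\ge 0$ by its relative moments
$$\mathcal M_n(p)=\widetilde E\,Y_n^p/\alpha_n^p,\qquad p>1,$$
where $\widetilde E$ refers to the sampling law. The estimator is *strongly efficient* if $\mathcal M_n(2)=O(1)$. Its $p$-th moment is *logarithmically efficient* if $\mathcal M_n(p)=e^{o(n)}$.

A natural sampler finds, at each step, the cheapest way to reach $A$ from the current position, and tilts the next increment accordingly. This is the feedback control of the Isaacs equation of Dupuis and Wang [11], who proved logarithmic efficiency when the solution is $C^1$. Blanchet, Leder and Glynn [6] called it optimal state-dependent exponential tilting (OSDET) and proved that it has bounded relative moments for a half-line. They treated smooth convex sets satisfying a curvature condition by aiming at the tangent half-space. Their proof uses a $C^2$ solution, together with a boundary layer that keeps the sampler away from points where the second derivative jumps. They suggested that the degree of smoothness governs the strength of efficiency, and they expected the layer to be unnecessary.

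We make this connection precise. The assumptions are listed in Section 2. In particular, tilts are kept in a sufficiently large compact set, and $A$ is the closure of its interior.

The first finding is that one derivative is enough. With no boundary layer, OSDET has bounded relative moments of all orders for every convex $A$ (Theorem 1). Corners, flat faces and lattice increments are allowed. The subexponential factor in $\alpha_n$ depends on the fine geometry of $A$, and the sampler matches it without ever computing it. When the moment generating function is finite everywhere and the increments are unbounded in every direction, there is a converse (Theorem 2). Either the solution is $C^1$ and all relative moments are bounded, or high relative moments grow exponentially from some initial state.

The second finding describes how much is lost without smoothness, again for everywhere finite moment generating functions. If the rate function has exactly two minimizers in $A$, the relative variance diverges (Theorem 3). Yet for every $A$, the moments of order at most $1+1/d$ remain logarithmically efficient. We compute the exact threshold for each exponential family (Theorem 4). For $d\ge2$, the Gaussian families are the only ones in which the second moment is always logarithmically efficient. For instance, OSDET has exponentially large relative variance for the event that some face of a fair die appears too rarely.

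The closest results on nonsmooth feedback concern small-noise diffusions. Vanden-Eijnden and Weare [17] obtain vanishing relative error under smoothness assumptions, and logarithmic efficiency for simple discontinuities. Bezemek and Heldman [5] describe the general relation between regularity and relative error as open. Dupuis, Sezer and Wang [10] discuss a viscosity solution that fails because of a reflecting boundary, a mechanism that is absent here. The usual remedy for nonsmoothness is to pass to a mollified subsolution [12]. For particular classes of sets and input laws, bounded or vanishing relative error is also available from Fourier inversion [8] or conditional sampling [1]. Our subject is the unmollified feedback itself.

Section 2 collects assumptions and preliminary facts. Section 3 gives the algorithm, the intuition and the four theorems. Section 4 proves Theorem 1, and Section 5 proves the others.

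## 2 Large Deviations Preliminaries

Let $X$ be a generic increment, with law $F$. Put $\psi(\theta)=\log Ee^{\theta\cdot X}$ and $dF_\theta=e^{\theta\cdot x-\psi(\theta)}dF$. Let $I$ be the convex conjugate of $\psi$, let $I_A=\inf_AI$, and define
$$W(T,x)=\inf_{z\in A}\,T\,I\Big(\frac{z-x}{T}\Big),\qquad T>0.$$
Up to a factor of two, $W(1-t,x)$ is the Hopf–Lax solution of the Isaacs equation. Starting from $x$ with horizon $T$ corresponds to replacing $A$ by $(A-x)/T$.

We use the following assumptions.

i) $X$ is not concentrated on a hyperplane.

ii) The set $\Theta$ of permitted tilts is compact and convex, $0\in\operatorname{int}\Theta$, and $\psi$ is finite on a neighborhood of $\Theta$.

iii) $A$ is nonempty and is the closure of its interior.

For $0\le t\le1$ set
$$V_z(t,x)=\max_{\theta\in\Theta}\,[\theta\cdot(z-x)-(1-t)\psi(\theta)],\qquad V(t,x)=\min_{z\in A}V_z(t,x).\tag{1}$$
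For $t<1$ the maximizer $\theta_z(t,x)$ is unique, by strict convexity of $\psi$. Let $D(t,x)$ be the set of the tilts $\theta_z(t,x)$ as $z$ ranges over the minimizers in (1).

iv) $\Theta$ is *admissible* for $A$, meaning that $D(0,0)\subset\operatorname{int}\Theta$.

Some results also need one or both of the following.

v) $\psi$ is finite on $\mathbb R^d$.

vi) The support of $X$ is contained in no half-space.

The set $\Theta$ plays the role of the cap $\lambda$ in [6]. Under i) and v), $\nabla\psi$ is a diffeomorphism from $\mathbb R^d$ onto the interior of the convex set $\{I<\infty\}$, with inverse $\nabla I$. If vi) holds as well, this set is $\mathbb R^d$ and $\psi(\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$.

**Proposition 1.** *Assume i)–iii).*

*(a) The functions $V_z$ are Lipschitz, uniformly in $z$. For $t<1$ the gradient of $V_z$ in $(t,x)$ is $(\psi(\theta),-\theta)$, where $\theta=\theta_z(t,x)$ is continuous in $(z,t,x)$.*

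*(b) On $\{t<1\}$ the minimizers in (1) are locally bounded. The set of minimizers and the set $D(t,x)$ have closed graphs.*

*(c) Where $D(t,x)\subset\operatorname{int}\Theta$, we have $V(t,x)=W(1-t,x)$, with the same minimizers. Under iv), the minimizers of $I$ on $A$ are the points $\nabla\psi(\theta)$ with $\theta\in D(0,0)$, and $\alpha_n=e^{-nI_A+o(n)}$.*

*(d) If $A$ is convex and $I$ is minimized on $A$ at $\nabla\psi(\theta_*)$ with $\theta_*\in\operatorname{int}\Theta$, then $D(0,0)=\{\theta_*\}$. Under v) and vi), every sufficiently large $\Theta$ is admissible, whether or not $A$ is convex.*

*Proof.* Part (a) follows from compactness of $\Theta$ and uniqueness of the maximizer. For (b), note that $V_z\ge c|z-x|-C$ because $0\in\operatorname{int}\Theta$.

We always have $V_z(t,x)\le(1-t)I((z-x)/(1-t))$, with equality when the maximizer is interior. This identifies the minimizers in (c). Since $I$ is continuous near them, iii) and Cramér's theorem [7] give the asymptotics of $\alpha_n$.

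In the first case of (d), the convex function $z\mapsto V_z(0,0)$ agrees with the strictly convex function $I$ near $\nabla\psi(\theta_*)$. That point is therefore its only minimizer on $A$. In the second case, let $\operatorname{int}\Theta$ contain the compact set $\nabla I(\{I\le I_A\})$. The two convex functions then agree near $\{I\le I_A\}$, so they have the same sublevel set at height $I_A$. □

We also need a coarse local limit estimate. It is classical, and we include a proof to show that no nonlattice condition is involved.

**Lemma 1.** *Let $Z_n$ be a random walk whose increments have mean zero, identity covariance and an exponential moment. There are $r_0\ge1$ and $C$ such that, for large $n$ and all $y$,*
$$P(|Z_n-y|\le1)\le Cn^{-d/2}e^{-|y|/\sqrt n}.$$
*Moreover, for each $h$ there is $c>0$ such that $P(|Z_n-y|\le r_0)\ge cn^{-d/2}$ for large $n$ and $|y|\le h\sqrt n$.*

*Proof.* The characteristic function of an increment has modulus at most $e^{-|s|^2/4}$ on some ball $|s|\le\delta$. Let $f$ be a Schwartz function with spectrum in this ball. Fourier inversion and dominated convergence give, uniformly in $y$,
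$$n^{d/2}Ef(Z_n-y)=(2\pi)^{-d/2}e^{-|y|^2/2n}\textstyle\int f+o(1).$$
Take a real Schwartz function $g$ with $g(0)\ne0$ and spectrum in $|s|\le\delta/2$. The lower bound follows from $f(x)=(1-|x|^2/r_0^2)g(x)^2$, with $r_0$ so large that $\int f>0$.

The choice $f=g^2$ and a finite covering give $\sup_yP(|Z_n-y|\le1)\le Cn^{-d/2}$. Now split the walk into two halves. If $|Z_n-y|\le1$, one half has norm at least $(|y|-1)/2$. By Chernoff's bound, this has probability at most $Ce^{-|y|/\sqrt n}$. Condition on that half and apply the uniform bound to the other. □

## 3 The Algorithm and an Intuitive Analysis

**Algorithm 1.** Set $S_0=0$ and $L_0=1$. Perform Steps 1 and 2 for $k=0,\dots,n-1$.

STEP 1: Choose $z\in A$ minimizing $V_z(k/n,S_k/n)$, and put $\theta_k=\theta_z(k/n,S_k/n)$.

STEP 2: Draw $X_{k+1}$ from $F_{\theta_k}$. Put $S_{k+1}=S_k+X_{k+1}$ and $L_{k+1}=L_k\exp(-\theta_k\cdot X_{k+1}+\psi(\theta_k))$.

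STEP 3: Return $Y_n=L_n\mathbf 1(S_n/n\in A)$.

Ties in Step 1 are broken by a Borel function of $(n,k,S_k)$. All results hold for every such rule. We write $q=p-1$ throughout, so that $\widetilde EY_n^p=EY_n^q$.

Here is the intuition for convex $A$. The part of $nA$ that carries most of the probability is a cap, with widths $w_1,\dots,w_d$ of orders between $1$ and $\sqrt n$. Thus $\alpha_n$ has order $e^{-nI_A}\prod_i(w_i/\sqrt n)$. With $m$ steps left, the cap looks like a point in each direction with $w_i^2\le m$. Steering toward that point lowers $\log Y_n$ by about $1/(2m)$ per step and per direction. Summing over $w_i^2\le m\le n$ produces the factor $w_i/\sqrt n$. The second derivatives behind this calculation need not exist. We will only use their averages over long blocks of time.

**Theorem 1.** *Assume i)–iv), and let $A$ be convex. Then $\limsup_n\mathcal M_n(p)<\infty$ for every $p>1$.*

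For nonconvex $A$, several tilts can be optimal at the same state. The walk can linger near such states and make the sampler switch repeatedly, which inflates the likelihood ratio.

**Theorem 2.** *Assume iii), v) and vi). The following are equivalent.*

*(a) $W$ is $C^1$ on $(0,\infty)\times\mathbb R^d$.*

*(b) $A$ is convex.*

*(c) $\mathcal M_n(p)=O(1)$ for every target $(A-x)/T$, every $\Theta$ admissible for it, and every $p>1$.*

*If they fail, there is a target $(A-x)/T$ for which $\liminf_nn^{-1}\log\mathcal M_n(p)>0$ for all large $p$ and every admissible $\Theta$.*

The simplest singularity is already visible in the variance.

**Theorem 3.** *Assume i)–v). If $I$ has exactly two minimizers on $A$, then $\mathcal M_n(2)\to\infty$.*

To state the last theorem, call a compact set with nonempty interior a *section* of $\psi$ if it has the form
$$G=\{\theta:\theta\cdot v-\psi(\theta)\ge c\}.$$
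Its Minkowski symmetry [14] is $\operatorname{sym}G=\max\{s\ge0:a-sG\subset G\text{ for some }a\in\mathbb R^d\}$. Define
$$p_*=1+\inf_G\operatorname{sym}G.$$
Replacing $F$ by $F_\zeta$ only translates the sections, so $p_*$ is an invariant of the exponential family.

Sections arise because the tilts that stay tied along a path of velocity $v$ lie on the boundary of one section. The $p$-th moment reflects these tilts and scales them by $q$. No exponential loss occurs if the result can be translated back into the section.

**Theorem 4.** *Assume i) and v).*

*(a) If $1<p\le p_*$, then $\mathcal M_n(p)=e^{o(n)}$ for all $A$ and $\Theta$ satisfying ii)–iv).*

*(b) If $p>p_*$, there are $\zeta\in\mathbb R^d$ and a union $A$ of at most $d+1$ half-spaces with the following property. For increments with law $F_\zeta$, all large $\Theta$ are admissible and give $\liminf_nn^{-1}\log\mathcal M_n(p)>0$.*

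*(c) We have $1+1/d\le p_*\le2$, and the lower bound is attained in every dimension. Moreover, $p_*=2$ if and only if $d=1$ or $X$ is Gaussian.*

**Remarks.** For $p=1+1/d$, the von Bahr–Esseen inequality [3] bounds the $p$-th moment of the relative error of an average of $N$ replications by $2^{p+1}N^{-q}\mathcal M_n(p)$. Under i)–v), therefore, $e^{o(n)}$ replications always suffice for a given relative accuracy, even when the relative variance is exponentially large. A related gap between variance and sample size, for static tilts, is studied in [4].

For $d=1$ there are at most two minimizers, so Theorem 3 and the proof of Theorem 2 show that $p=2$ suffices in Theorem 2(c). We do not know whether it suffices for $d\ge2$.

## 4 Rigorous Efficiency Analysis for Convex Sets

In this section i)–iv) hold, $A$ is convex and $n$ is large. Constants $c,C>0$ may depend on $F$, $\Theta$, $A$ and the order of a moment. They do not depend on $n$ or on any time index.

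Let $z_*=\nabla\psi(\theta_*)$ minimize $I$ on $A$, and let $\Gamma=D^2\psi(\theta_*)$. Let $P_*$ make the increments iid with law $F_{\theta_*}$. Define
$$\xi_k=\Gamma^{-1/2}(X_k-z_*),\quad Z_k=\xi_1+\dots+\xi_k,\quad K=n\Gamma^{-1/2}(A-z_*),\quad b=\Gamma^{1/2}\theta_*.$$
Then $0\in K$, and optimality of $z_*$ gives $b\cdot y\ge0$ on $K$.

Let $\phi$ be the log-moment generating function of $\xi_1$ under $P_*$. With $\eta=\Gamma^{1/2}(\theta-\theta_*)$,
$$\theta\cdot(z_*+\Gamma^{1/2}v)-\psi(\theta)=I_A+b\cdot v+\eta\cdot v-\phi(\eta).\tag{2}$$
Let $J(v)$ be the maximum of $\eta\cdot v-\phi(\eta)$ over $\Gamma^{1/2}(\Theta-\theta_*)$, which is a neighborhood of $0$. On this set $\phi(\eta)$ is comparable to $|\eta|^2$. Hence
$$c\min(|v|,|v|^2)\le J(v)\le C|v|^2.\tag{3}$$

In these coordinates, Step 1 chooses a point $y_k\in K$, depending on the path only through $Z_k$, that attains
$$U_k=\min_{y\in K}\Big[b\cdot y+(n-k)J\Big(\frac{y-Z_k}{n-k}\Big)\Big].\tag{4}$$
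The tilt is $\eta_k=\nabla J(v_k)$, where $v_k=(y_k-Z_k)/(n-k)$. Note that $U_0=0$. On $\{Z_n\in K\}$ we put $y_n=Z_n$ and $U_n=b\cdot Z_n$.

Let $P^A$ be the original law conditioned on $\{Z_n\in K\}$, and let $\|\cdot\|_r$ denote its $L^r$ norm. Writing $a_n=e^{nI_A}\alpha_n$, we have
$$dP^A/dP_*=a_n^{-1}e^{-b\cdot Z_n}\mathbf 1(Z_n\in K).\tag{5}$$
In particular, the increments are exchangeable under $P^A$.

The next identity replaces the Taylor expansion in [6, Lemma 1]. It has the form of the regret identities of online density estimation [2].

**Lemma 2.** *On $\{Z_n\in K\}$ we have $Y_n=\exp(-nI_A-\sum_{k<n}\Delta_k)$, where, with $m=n-k-1$,*
$$\Delta_k=(b+\eta_k)\cdot(y_{k+1}-y_k)+m\big[J(v_{k+1})-\eta_k\cdot v_{k+1}+\phi(\eta_k)\big].\tag{6}$$
*The second term is omitted when $m=0$. Both terms are nonnegative.*

*Proof.* We have $U_k=(b+\eta_k)\cdot y_k-\eta_k\cdot Z_k-(m+1)\phi(\eta_k)$ and $Z_{k+1}=y_{k+1}-mv_{k+1}$. Substitution gives
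$$\Delta_k=U_{k+1}-U_k+\eta_k\cdot\xi_{k+1}-\phi(\eta_k).$$
Sum over $k$ and use (2). The first term of (6) is nonnegative by the first-order condition in (4), since $K$ is convex. The second is nonnegative by the definition of $J$. □

We now describe the cap. Since $K\supset s\Gamma^{-1/2}(A-z_*)$ for $0<s\le n$, there is a fixed closed ball $B(y^\circ,2r_0)$ contained in $K$ for all large $n$. Here $r_0$ comes from Lemma 1 under $P_*$. Fix $h\ge1$ such that $b\cdot y\le h$ and $|y|\le h$ on this ball. Put
$$K_0=\{y\in K:b\cdot y\le h,\ |y|\le h\sqrt n\},\qquad\gamma(y)=1+b\cdot y+|y|/\sqrt n.$$

Choose $x_1,\dots,x_d\in K_0$ successively, with $x_i$ at maximal distance $w_i$ from the linear span of its predecessors. Write $y^i$ for coordinates in the orthonormal basis obtained from them by Gram–Schmidt. Then $w_i\ge1$, and $|y^i|\le w_i$ on $K_0$. The simplex with vertices $0,x_1,\dots,x_d$ lies in $K_0$, and $y/\gamma(y)\in K_0$ for every $y\in K$. Therefore
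$$\operatorname{vol}K_0\ge\frac1{d!}\prod_iw_i,\qquad|y^i|\le w_i\,\gamma(y)\quad(y\in K).\tag{7}$$

**Lemma 3.** *We have $a_n\ge c\prod_i(w_i/\sqrt n)$, and $\|\gamma(Z_n)\|_r\le C$ for every $r\ge1$.*

*Proof.* For $y\in(K_0+y^\circ)/2$, the ball $B(y,r_0)$ lies in $K_0$. Integrating the lower bound of Lemma 1 over these $y$ gives $P_*(Z_n\in K_0)\ge cn^{-d/2}\operatorname{vol}K_0$. Since $a_n\ge e^{-h}P_*(Z_n\in K_0)$, the first claim follows.

For $j\ge1$, (7) shows that $\{y\in K:j\le\gamma(y)<j+1\}$ is covered by $Cj^d\prod_iw_i$ unit balls centered in that set. By Lemma 1, each ball contributes at most $Cn^{-d/2}e^{-j}$ to $E_*e^{-b\cdot Z_n}$. By (5), $P^A(j\le\gamma(Z_n)<j+1)\le Cj^de^{-j}$. □

We shall use Burkholder's inequality in the form $\|\sum d_j\|_r\le C(\sum\|d_j\|_r^2)^{1/2}$, valid for martingale differences and $r\ge2$.

**Lemma 4.** *For $r\ge2$, $1\le j\le n$, $0\le k<n$ and each $i$,*
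$$\|Z_j\|_r\le C\sqrt j,\qquad\Big\|\sum_{l\le j}\big((\xi_l^i)^2-1\big)\Big\|_r\le Cj^{3/4},\tag{8}$$
$$\|v_k\|_r\le C(n-k)^{-1/2},\qquad\|y_k^i\|_r\le Cw_i.\tag{9}$$
*By exchangeability, (8) holds for any $j$ distinct increments.*

*Proof.* We may assume $r\ge2d$. Let $g$ have polynomial growth and $E_*g(\xi_1)=0$, and put $\bar g_j=j^{-1}\sum_{l\le j}g(\xi_l)$. The density (5) is at most $Cn^{d/2}$, so
$$\|\bar g_n\|_r\le Cn^{d/(2r)}n^{-1/2}\le Cn^{-1/4}.$$
Apply this to $g(x)=|x|^s-E_*|\xi_1|^s$. By exchangeability, every moment of $\xi_1$ under $P^A$ is bounded.

Exchangeability also makes $\bar g_j$ a reverse martingale. Its differences are $(\bar g_{j+1}-g(\xi_{j+1}))/j$, so $\|\bar g_j-\bar g_n\|_r\le Cj^{-1/2}$. The choice $g(x)=(x^i)^2-1$ gives the second bound in (8). The choice $g(x)=x^i$ gives the first, because $\|Z_n\|_r\le C\sqrt n$ by Lemma 3. The constants do not depend on the orthonormal basis.

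Under $P^A$, the endpoint $Z_n$ is itself a competitor in (4). By (3),
$$b\cdot y_k+(n-k)J(v_k)\le CQ_k,\qquad Q_k=\gamma(Z_n)+\frac{|Z_n-Z_k|^2}{n-k}.$$
Here $Q_k\ge1$ and $\|Q_k\|_r\le C$. Both terms on the left are nonnegative. Hence $b\cdot y_k\le CQ_k$ and, by (3) again, $|v_k|\le CQ_k(n-k)^{-1/2}$. Since $|y_k|\le|Z_k|+(n-k)|v_k|$, we obtain $\|\gamma(y_k)\|_r\le C$. Now (7) completes the proof. □

For each $M\in\{1,2,4,\dots\}$ with $M\le n/4$, define
$$B_M=\{k:M\le n-k-1<2M\},\qquad N_M=\{i:w_i^2\le M\}.$$
We consider only those $M$ for which $N_M$ is nonempty, and we put
$$\varepsilon_M=\max_{i\in N_M}\frac{w_i}{\sqrt M},\qquad\delta_M=\Big(\frac{\log2}{2}|N_M|-\sum_{k\in B_M}\Delta_k\Big)^+.$$
Note that $M^{-1/2}\le\varepsilon_M\le1$. By Lemma 2, $0\le\delta_M\le d$.

The following estimate is the main step. It avoids differentiating $y_k$ as a function of $Z_k$ by using a discrete form of the forward–backward martingale decomposition of Lyons and Zheng [15].

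**Proposition 2.** *For every $r\ge2$, $\|\delta_M\|_r\le C\varepsilon_M^{1/2}$.*

*Proof.* Let $\Pi$ project onto the coordinates in $N_M$. For $k\in B_M$ write $m=n-k-1$. Let $\Omega$ be the event that $|v_k|+|\xi_{k+1}|/m\le c_0$ for all $k\in B_M$, where $c_0$ is a small constant. Lemma 4, Markov's inequality of order $r+2$ and a union bound give
$$\|\mathbf 1_{\Omega^c}\|_r\le CM^{-1/2}.\tag{10}$$

On $\Omega$ we have $\nabla\phi(\eta_k)=v_k$ and $|\eta_k|\le2|v_k|$. Moreover, $\eta_k+u$ is a permitted tilt for $u=-\Pi\xi_{k+1}/m$. Use it as a competitor in $J(v_{k+1})$. Since $D^2\phi(0)$ is the identity, (6) and Taylor's formula for $\phi$ yield
$$\Delta_k\ge m\Big[u\cdot(v_{k+1}-v_k)-\tfrac12|u|^2-C|u|^2(|v_k|+|u|)\Big].$$
Also $m(v_{k+1}-v_k)=y_{k+1}-y_k-\xi_{k+1}+v_k$. Hence, on $\Omega$,
$$\Delta_k\ge\frac{|\Pi\xi_{k+1}|^2}{2m}-\frac{\Pi\xi_{k+1}\cdot(y_{k+1}-y_k)}{m}-\frac Cm(1+|\xi_{k+1}|)^3\Big(|v_k|+\frac1m\Big).\tag{11}$$
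We sum the three terms over $B_M$ and estimate each sum on the whole probability space.

The last sum has norm at most $CM^{-1/2}$, by Lemma 4 and Hölder's inequality.

By (8) and summation by parts, the first sum differs from $\frac12|N_M|\sum_{m=M}^{2M-1}m^{-1}$ by a variable of norm at most $CM^{-1/4}$. The harmonic sum is at least $\log2$.

For the middle sum, fix $i\in N_M$. Exchangeability gives
$$E^A[\xi_{k+1}\mid Z_1,\dots,Z_k,Z_n]=\frac{Z_n-Z_k}{n-k},\qquad E^A[\xi_{k+1}\mid Z_{k+1},\dots,Z_n]=\frac{Z_{k+1}}{k+1}.$$
Call these vectors $\mu_k$ and $\nu_k$. Both have norm at most $CM^{-1/2}$ in every $L^r$, since $n-k\ge M$ and $k+1\ge M$.

Because $y_k$ is a function of $Z_k$, the variables $(\xi_{k+1}^i-\mu_k^i)y_k^i/m$ are martingale differences. Because $y_{k+1}$ is a function of $Z_{k+1}$, the variables $(\xi_{k+1}^i-\nu_k^i)y_{k+1}^i/m$ are reverse martingale differences. Each has norm at most $Cw_i/M$, by (9). The compensating terms $\mu_k^iy_k^i/m$ and $\nu_k^iy_{k+1}^i/m$ each have norm at most $Cw_iM^{-3/2}$. Burkholder's inequality now gives
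$$\Big\|\sum_{k\in B_M}\frac{\xi_{k+1}^iy_k^i}{m}\Big\|_r+\Big\|\sum_{k\in B_M}\frac{\xi_{k+1}^iy_{k+1}^i}{m}\Big\|_r\le\frac{Cw_i}{\sqrt M}\le C\varepsilon_M.$$

Combining these bounds with (10) and $\delta_M\le d$, we find $\|\delta_M\|_r\le C(M^{-1/4}+\varepsilon_M)\le C\varepsilon_M^{1/2}$. □

*Proof of Theorem 1.* Let $\delta=\sum_M\delta_M$. Each index $i$ belongs to $N_M$ for at least $\log_2(n/w_i^2)-3$ values of $M$. Since every $\Delta_k$ is nonnegative,
$$\sum_k\Delta_k\ge\sum_i\log(\sqrt n/w_i)-C-\delta.$$
Lemmas 2 and 3 give $Y_n\le C\alpha_ne^{\delta}$ on $\{Z_n\in K\}$. Consequently
$$\mathcal M_n(p)=E^A(Y_n/\alpha_n)^q\le CE^Ae^{q\delta}.$$

Fix an integer $l\ge0$. If $\varepsilon_M>2^{-l/2}$, then $w_i^2\le M<2^lw_i^2$ for some $i$. There are at most $dl$ such blocks, and together they contribute at most $d^2l$ to $\delta$.

Group the other blocks according to the index that attains $\varepsilon_M$. By Proposition 2 and summation of $d$ geometric series, their total contribution has $L^r$ norm at most $C2^{-l/4}$. Thus
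$$P^A(\delta>d^2l+1)\le C2^{-lr/4}.$$
Choosing $r$ with $r\log2>4qd^2$ bounds $E^Ae^{q\delta}$ uniformly in $n$. □

## 5 The Nonconvex Case

Assumptions i) and v) hold throughout this section. Define
$$H(a,\theta)=\psi(a-q\theta)+q\psi(\theta).$$
Given deterministic vectors $a_k$, let $\widehat P$ draw $X_{k+1}$ from $F_{a_k-q\theta_k}$, where $\theta_k$ is still computed by Step 1. On the first $\ell$ increments,
$$L_\ell^q\,dP=\exp\Big(\sum_{k<\ell}\big[H(a_k,\theta_k)-a_k\cdot X_{k+1}\big]\Big)\,d\widehat P.\tag{12}$$
Both our upper and our lower exponential bounds come from this identity.

**Proposition 3.** *Assume ii)–iv). Let $\bar\theta=\sum_j\lambda_j\vartheta_j$ be a convex combination of points $\vartheta_j\in D(0,0)$, and suppose that*
$$\kappa=\min_{\theta\in D(0,0)}H(p\bar\theta,\theta)-p\sum_j\lambda_j\psi(\vartheta_j)>0.\tag{13}$$
*Then $\liminf_nn^{-1}\log\mathcal M_n(p)>0$.*

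*Proof.* Let $\ell=\lfloor\tau n\rfloor$ with $\tau>0$ small, and let $\pi(s)=P(s+S_{n-\ell}\in nA)$. Conditioning on the first $\ell$ increments and applying Jensen's inequality gives $\widetilde EY_n^p\ge E[L_\ell^q\pi(S_\ell)^p]$.

Use (12) with $a_k=p\bar\theta$. The tilts under $\widehat P$ are bounded. By Markov's inequality there is therefore $B$, independent of $\tau$, such that
$$\widehat P\big(\max_{k\le\ell}|S_k|\le B\tau n\big)\ge1/2.$$
Let $\omega(\tau)$ denote nonnegative quantities that tend to $0$ with $\tau$. On the event just displayed, Proposition 1(b) puts every $\theta_k$, $k<\ell$, within $\omega(\tau)$ of $D(0,0)$.

Put $z_j=\nabla\psi(\vartheta_j)$. Cramér's lower bound gives, uniformly in $|x|\le B\tau$,
$$n^{-1}\log\pi(nx)\ge-V_{z_j}(\tau,x)-o(1)\ge-I_A+\vartheta_j\cdot x-\tau\psi(\vartheta_j)-\tau\omega(\tau)-o(1).$$
To check uniformity, let $x_n\to x$ and $z\in\operatorname{int}A$. For large $n$, the event defining $\pi(nx_n)$ occurs whenever $S_{n-\ell}/(n-\ell)$ lies in a fixed small ball about $(z-x)/(1-\tau)$. Then let $z\to z_j$, using continuity of $I$ near $z_j$.

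Average these bounds with weights $\lambda_j$ and insert the result in (12). The terms in $S_\ell$ cancel, leaving
$$\widetilde EY_n^p\ge\tfrac12\exp\big(-pnI_A+\tau n(\kappa-\omega(\tau))-o(n)\big).$$
Choose $\tau$ with $\omega(\tau)<\kappa$. □

**Example.** Let $X$ be uniform on the unit vectors $e_0,\dots,e_d$ of a regular simplex centered at $0$. For $0<\beta<1/d$, let $A=\bigcup_j\{z:e_j\cdot z\le-\beta\}$. The event says that some face of a fair $(d+1)$-sided die appears at most $n(1-d\beta)/(d+1)$ times.

Apply Proposition 1(d) to each half-space. For large $\Theta$ we get $D(0,0)=\{-te_0,\dots,-te_d\}$, where $t>0$ and $t\to\infty$ as $\beta\uparrow1/d$. Equal weights give $\bar\theta=0$ and
$$\kappa=\psi(qte_0)-\psi(-te_0)=\log\frac{e^{qt}+de^{-qt/d}}{e^{-t}+de^{t/d}}.$$
For $p=2$ and $d\ge2$ this is positive for every $\beta$, since $\sinh t>d\sinh(t/d)$. For any $p>1+1/d$ it is positive when $\beta$ is close to $1/d$.

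*Proof of Theorem 2.* Let (u) be the statement that $W(T,x)$ has a unique minimizer for every $(T,x)$. Under (a), each minimizer $z$ satisfies $\nabla_xW=-\nabla I((z-x)/T)$, so (u) holds. Strict convexity of $I$ shows that (b) implies (u). Theorem 1 shows that (b) implies (c).

Assume (u). The minimizer $z(T,x)$ is then continuous. Put $\mu=(z-x)/T$ and $\theta=\nabla I(\mu)$. The envelope theorem gives $\nabla_xW=-\theta$ and $\partial_TW=-\psi(\theta)$, which proves (a).

That (u) implies (b) is a version of the Bunt–Motzkin theorem on unique nearest points. Fix $y\notin A$, put $x_0=y-EX$, and let $z_0,\mu_0,\vartheta_0$ be the values of $z,\mu,\theta$ at $(1,x_0)$. By Peano's theorem, the equation $x'(T)=-\mu(T,x(T))$ has a solution with $x(1)=x_0$ on a maximal interval $[1,T_1)$. Write $\mu_T=\mu(T,x(T))$, and set $\mu_s=\mu_0$ for $s<1$. Since $\frac d{dT}W(T,x(T))=I(\mu_T)$,
$$W(T,x(T))=\int_0^TI(\mu_s)\,ds\ge T\,I\Big(\frac{z_0-x(T)}T\Big)\ge W(T,x(T)).$$
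Equality in Jensen's inequality forces $\mu_T\equiv\mu_0$. So $x(T)=z_0-T\mu_0$, $T_1=\infty$, and $z_0$ remains optimal. That is, $I(\mu_0+(z-z_0)/T)\ge I(\mu_0)$ for all $z\in A$ and $T\ge1$. Letting $T\to\infty$ gives $\vartheta_0\cdot(z-z_0)\ge0$ on $A$. On the other hand, $\mu_0\ne EX$, and so
$$\vartheta_0\cdot(y-z_0)=-\vartheta_0\cdot(\nabla\psi(\vartheta_0)-\nabla\psi(0))<0.$$
Thus $A$ is an intersection of half-spaces, and (b) holds.

Finally, suppose (u) fails at $(T,x)$, and consider the target $(A-x)/T$. For every admissible $\Theta$, the set $D(0,0)$ is the same and contains two distinct points $\vartheta_1,\vartheta_2$. The function $I\circ\nabla\psi$ is constant on $D(0,0)$. It is real-analytic and tends to infinity, so it is constant on no segment. Hence some $\bar\theta\in[\vartheta_1,\vartheta_2]$ lies outside the compact set $D(0,0)$. Since $p\bar\theta-q\theta=\bar\theta+q(\bar\theta-\theta)$ and $\psi$ is superlinear, (13) holds for all large $p$. This proves the last assertion. Because admissible sets exist, it also shows that (c) implies (u). □

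*Proof of Theorem 3.* Let the minimizers be $z_i=\nabla\psi(\vartheta_i)$, $i=1,2$. Put
$$f_{i,k}=e^{\vartheta_i\cdot S_k-k\psi(\vartheta_i)},\qquad R_k=f_{1,k}/f_{2,k}.$$
A *leader rule* is an adapted sequence $i_k\in\{1,2\}$ with $i_k=1$ when $R_k>1$ and $i_k=2$ when $R_k<1$. Let $g_N=\prod_{k<N}\exp(\vartheta_{i_k}\cdot X_{k+1}-\psi(\vartheta_{i_k}))$. We first show that, uniformly over leader rules,
$$E[f_{1,N}^2/g_N]\ge cN-C.\tag{14}$$

The measure $P'$ with density $f_{1,N}f_{2,N}/g_N$ is a probability. It draws $X_{k+1}$ with the other tilt, $\vartheta_{3-i_k}$. The conditional mean of $R_{k+1}/R_k$ is $1$ when $i_k=1$, and is a constant $1+\chi>1$ when $i_k=2$. The left side of (14) is therefore
$$E'R_N=1+\chi\sum_{k<N}E'[R_k;\,i_k=2].$$

Let $u_k=\max(R_k,1/R_k)^{1/2}$ and $\rho=\int\sqrt{dF_{\vartheta_1}dF_{\vartheta_2}}<1$. From $u_{k+1}\le R_{k+1}^{1/2}+R_{k+1}^{-1/2}$ we get $E'u_{k+1}\le\rho E'u_k+C$. Hence $\sup_kE'u_k\le C$. It follows that $E'\log R_N\ge-C$ and $P'(R_k<\epsilon)\le C\sqrt\epsilon$.

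The drift of $\log R_k$ is a negative constant when $i_k=1$ and a positive constant when $i_k=2$. The bound on $E'\log R_N$ thus gives $\sum_{k<N}P'(i_k=2)\ge cN-C$. Taking $\epsilon$ small proves (14).

Next, fix $N$ and the first $N$ increments, and let $n\to\infty$. The points $z^{(n)}$ chosen at a step $k<N$ accumulate only at $z_1$ and $z_2$. If $z^{(n)}\to z_i$ along a subsequence, Proposition 1(a) gives, for $j=1,2$,
$$nI_A-\log f_{i,k}-o(1)\le nV_{z^{(n)}}(k/n,S_k/n)\le nV_{z_j}(k/n,S_k/n)=nI_A-\log f_{j,k}+o(1).$$
So $f_{i,k}\ge f_{j,k}$. When $R_k=1$, let $i_k$ be the index of the tilt nearer to $\theta_k$. This defines leader rules, depending on $n$, for which $L_Ng_N\to1$ pointwise.

Let $A_i$ consist of the points of $A$ that are at least as close to $z_i$ as to the other minimizer. From any subsequence we can extract another along which, after relabeling, $P(S_n/n\in A_1)\ge\alpha_n/2$. Let $P_n$ be the law conditioned on this event, and let $h_n$ be the $P$-density of its first $N$ increments.

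Cramér's theorem and Chernoff's bound show that $S_n/n\to z_1$ in $L^1(P_n)$. The relative entropy of $P_n$ with respect to $F_{\vartheta_1}^{\otimes n}$ is therefore
$$-\log P(S_n/n\in A_1)-\vartheta_1\cdot E_nS_n+n\psi(\vartheta_1)=o(n).$$
Apply superadditivity of relative entropy to $\lfloor n/N\rfloor$ identically distributed blocks, and then Pinsker's inequality. This gives $h_n\to f_{1,N}$ in $L^1(P)$.

By conditional Jensen, $\mathcal M_n(2)\ge\frac14E[L_Nh_n^2]$. The ratio of $L_Nh_n^2$ to $f_{1,N}^2/g_N$ tends to $1$ in probability. The latter variable has an integrable bound independent of $n$, obtained by summing over the $2^N$ index sequences. So $\liminf_n\mathcal M_n(2)\ge(cN-C)/4$ along the subsequence, for every $N$. □

The upper bound in Theorem 4 rests on the next lemma.

**Lemma 5.** *Let $1<p\le p_*$, let $D\subset\mathbb R^d$ be compact and nonempty, and let $I(v)<\infty$. Then*
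$$\sup_a\Big[a\cdot v-\max_{\theta\in D}H(a,\theta)\Big]\ge p\min_{\theta\in D}\,[\theta\cdot v-\psi(\theta)].$$

*Proof.* Call the left side $\Phi(v)$ and the minimum $c(v)$. First let $v\in\nabla\psi(\mathbb R^d)$. The set $G=\{\theta:\theta\cdot v-\psi(\theta)\ge c(v)\}$ contains $D$ and is either a section or a point. By convexity, the values of $s$ for which a translate of $-sG$ fits in $G$ form an interval containing $0$. Hence $a-qG\subset G$ for some $a$. For $\theta\in D$,
$$a\cdot v-H(a,\theta)=[(a-q\theta)\cdot v-\psi(a-q\theta)]+q[\theta\cdot v-\psi(\theta)]\ge p\,c(v).$$

For general $v$, apply this to $v_\epsilon=(1-\epsilon)v+\epsilon EX$. The function $\Phi$ is convex and finite at $EX$, so $(1-\epsilon)\Phi(v)+\epsilon\Phi(EX)\ge p\,c(v_\epsilon)$. Let $\epsilon\downarrow0$. □

*Proof of Theorem 4(a).* We localize around paths, as in the upper bound of Dupuis, Ellis and Weiss [9]. Let $\bar S_n$ be the polygonal path through the points $(k/n,S_k/n)$. By Mogulskii's theorem [7, Section 5.1], it satisfies the large deviations principle in $C([0,1];\mathbb R^d)$. The good rate function is $\int_0^1I(f')\,dt$ for absolutely continuous $f$ with $f(0)=0$, and is infinite otherwise.

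Fix $\epsilon>0$. We claim that every $f$ of finite rate has an open neighborhood $O$ with
$$\limsup_nn^{-1}\log E[Y_n^q;\,\bar S_n\in O]\le-pI_A+3\epsilon.\tag{15}$$
This is trivial if $f(1)\notin A$. Otherwise $u(t)=V(t,f(t))$ is absolutely continuous, with $u(0)=I_A$ and $u(1)=0$.

Let $u$ and $f$ be differentiable at $t\in(0,1)$, and let $z$ be any minimizer at $(t,f(t))$. The function $s\mapsto V_z(s,f(s))-u(s)$ has a minimum at $t$. Therefore
$$-u'(t)=\theta\cdot f'(t)-\psi(\theta)\qquad\text{for every }\theta\in D(t,f(t)).$$
Put $\bar H(t,a)=\max_{\theta\in D(t,f(t))}H(a,\theta)$. Lemma 5 gives $\sup_a[a\cdot f'(t)-\bar H(t,a)]\ge-pu'(t)$ almost everywhere.

The function $\bar H$ is upper semicontinuous in $t$, continuous in $a$, and bounded when $a$ is bounded. We may thus choose a measurable $a(t)$, with rational values, for which the bracket is at least $-pu'(t)-\epsilon$. Replace it by $0$ where it is very large, and then approximate it boundedly by step functions. By dominated convergence, some step function $a$ satisfies
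$$\int_0^1[a(t)\cdot f'(t)-\bar H(t,a(t))]\,dt\ge pI_A-2\epsilon.$$

Use (12) with $a_k=a(k/n)$, and let $O$ be a small ball about $f$. Since $a$ has finitely many jumps, $n^{-1}\sum_ka_k\cdot X_{k+1}\ge\int a\cdot f'-\epsilon/2$ on $\{\bar S_n\in O\}$ for large $n$.

Now consider the supremum of $H(a(t),\theta)$ over $\theta\in D(s,x)$ and $|s-t|+|x-f(t)|\le\varrho$. By Proposition 1(b), it decreases boundedly to $\bar H(t,a(t))$ as $\varrho\downarrow0$, for each $t<1$. After shrinking $O$, we therefore also have $n^{-1}\sum_kH(a_k,\theta_k)\le\int\bar H(t,a(t))\,dt+\epsilon/2$ on that event for large $n$. This proves (15).

Cover the compact set of paths with rate at most $N$ by finitely many such neighborhoods. The tilts are bounded, so $EL_n^{2q}\le e^{2Cn}$ for some $C$. By Cauchy–Schwarz, paths outside the cover contribute at most $e^{Cn-Nn/2+o(n)}$ to $EY_n^q$. Letting $N\to\infty$ and $\epsilon\downarrow0$ gives $\mathcal M_n(p)\le e^{o(n)}$. Jensen's inequality gives $\mathcal M_n(p)\ge1$. □

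*Proof of Theorem 4(b).* Choose a section $G=\{g\le0\}$, where $g(\theta)=\psi(\theta)-\theta\cdot v+c$, with $\operatorname{sym}G<q$. For $\theta\in\partial G$, let $C_\theta=\{x:px-q\theta\in G\}$. These compact sets have no common point, since a common point $x$ would give $px-qG\subset G$.

We use the Knaster–Kuratowski–Mazurkiewicz lemma in the form of [13]: compact sets $C_\theta$ have a common point if the convex hull of every finite set of indices is covered by the corresponding sets. So there are $\vartheta_1,\dots,\vartheta_N\in\partial G$ and a convex combination $\bar\theta=\sum_j\lambda_j\vartheta_j$ that lies in no $C_{\vartheta_j}$. By Carathéodory's theorem we may take $N\le d+1$. The affine terms cancel and $g(\vartheta_j)=0$, so for every $i$,
$$H(p\bar\theta,\vartheta_i)-p\sum_j\lambda_j\psi(\vartheta_j)=g(p\bar\theta-q\vartheta_i)>0.\tag{16}$$

Positivity of the left side survives small perturbations of the $\vartheta_j$ in $\mathbb R^d$, with the weights fixed. We may therefore assume that the points $z_j=\nabla\psi(\vartheta_j)$ are affinely independent. Then there is $\zeta$ such that $I(z_j)-\zeta\cdot z_j$ does not depend on $j$. Put
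$$A=\bigcup_j\{z:(\vartheta_j-\zeta)\cdot(z-z_j)\ge0\}.$$

The rate function $I(z)-\zeta\cdot z+\psi(\zeta)$ of $F_\zeta$ takes the same value at all the $z_j$. This value is positive, because (16) forces $N\ge2$. Hence $\vartheta_j\ne\zeta$, and $z_j$ minimizes the rate function on the $j$-th half-space. For increments with law $F_\zeta$ and large $\Theta$, Proposition 1(d) gives $D(0,0)=\{\vartheta_j-\zeta\}_{j\le N}$. The left side of (16) is unchanged by this shift of the family, so Proposition 3 applies. □

*Proof of Theorem 4(c).* Comparing volumes gives $\operatorname{sym}G\le1$, with equality exactly when $G$ is centrally symmetric. The Minkowski–Radon inequality [14] states that $-G\subset dG$ when the centroid of $G$ is $0$. Hence $1+1/d\le p_*\le2$. By part (a), the Example has $p_*=1+1/d$. Sections are intervals when $d=1$ and ellipsoids when $X$ is Gaussian, so $p_*=2$ in these cases.

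Conversely, let $d\ge2$ and let all sections be centrally symmetric. What follows is in essence the Pick–Berwald characterization of quadrics [16], and we give the computation.

Fix $\theta$ and take linear coordinates in which $D^2\psi(\theta)$ is the identity. Put $T(x)=D^3\psi(\theta)[x,x,x]$. The rescaled section
$$\{x:\psi(\theta+\epsilon x)-\psi(\theta)-\epsilon\nabla\psi(\theta)\cdot x\le\epsilon^2/2\}$$
has radius $1-\epsilon T(e)/6+O(\epsilon^2)$ in each unit direction $e$. Its center $c_\epsilon$ is thus $O(\epsilon)$. Reflecting a boundary point in $c_\epsilon$ gives $T(e)=-6c_\epsilon\cdot e/\epsilon+O(\epsilon)$. So $T$ agrees on the unit sphere with a linear function.

Use subscripts on functions for partial derivatives. By polarization, at every point there is a vector $(l^1,\dots,l^d)$ such that
$$\psi_{ijk}=l^i\psi_{jk}+l^j\psi_{ik}+l^k\psi_{ij}.$$
Contracting with the inverse Hessian gives $(d+2)\,l=\nabla\log\det D^2\psi$. Therefore $u=(\det D^2\psi)^{-1/(d+2)}>0$ satisfies
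$$u\psi_{ijk}+u_i\psi_{jk}+u_j\psi_{ik}+u_k\psi_{ij}=0.\tag{17}$$

Differentiate (17) in a direction $m$, and subtract the same identity with $k$ and $m$ exchanged. This gives
$$u_{im}\psi_{jk}+u_{jm}\psi_{ik}=u_{ik}\psi_{jm}+u_{jk}\psi_{im}.$$
Contracting in $j,k$ yields $D^2u=\lambda D^2\psi$ for a scalar function $\lambda$. Symmetry of third derivatives gives $\lambda_k\psi_{im}=\lambda_i\psi_{km}$, and hence $(d-1)\lambda_k=0$. So $\lambda$ is constant.

Suppose $\lambda\ne0$, and restrict all functions to a line. Then (17) gives $(u^2)'''=2\lambda(u\psi'''+3u'\psi'')=0$. Since $u>0$ and $u''\ne0$, the function $u^2$ is a multiple of $(t-t_0)^2+s^2$ with $s\ne0$. Consequently $(\psi'')^2$ is a nonzero multiple of $((t-t_0)^2+s^2)^{-3}$. But $e^\psi$ extends to an entire function by v). So $\psi''$ is meromorphic, and its square cannot have a pole of order three.

Thus $\lambda=0$. Then $u$ is affine and positive on $\mathbb R^d$, hence constant. By (17), $\psi$ is quadratic, and $X$ is Gaussian. □

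## References

1. Ahn, D., Zheng, L.: Conditional importance sampling for convex rare-event sets. In: Proceedings of the 2023 Winter Simulation Conference (2023)
2. Azoury, K.S., Warmuth, M.K.: Relative loss bounds for on-line density estimation with the exponential family of distributions. Mach. Learn. **43**, 211–246 (2001)
3. von Bahr, B., Esseen, C.-G.: Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Stat. **36**, 299–303 (1965)
4. Bai, Y., Huang, Z., Lam, H., Zhao, D.: Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573
5. Bezemek, Z., Heldman, M.: Importance sampling for the empirical measure of weakly interacting diffusions. arXiv:2210.08591
6. Blanchet, J.H., Leder, K., Glynn, P.W.: Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In: L'Ecuyer, P., Owen, A.B. (eds.) Monte Carlo and Quasi-Monte Carlo Methods 2008. Springer (2009)
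7. Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd edn. Springer, New York (1998)
8. Dey, S., Juneja, S., Agarwal, A.: Efficient simulation of density and probability of large deviations of sum of random vectors using saddle point representations. arXiv:1203.0817
9. Dupuis, P., Ellis, R.S., Weiss, A.: Large deviations for Markov processes with discontinuous statistics, I: General upper bounds. Ann. Probab. **19**, 1280–1297 (1991)
10. Dupuis, P., Sezer, A.D., Wang, H.: Dynamic importance sampling for queueing networks. Ann. Appl. Probab. **17**, 1306–1346 (2007)
11. Dupuis, P., Wang, H.: Importance sampling, large deviations, and differential games. Stoch. Stoch. Rep. **76**, 481–508 (2004)
12. Dupuis, P., Wang, H.: Subsolutions of an Isaacs equation and efficient schemes for importance sampling. Math. Oper. Res. **32**, 723–757 (2007)
13. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
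14. Grünbaum, B.: Measures of symmetry for convex sets. In: Proc. Sympos. Pure Math. VII, pp. 233–270. AMS (1963)
15. Lyons, T.J., Zheng, W.: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque **157–158**, 249–271 (1988)
16. Nomizu, K., Sasaki, T.: Affine Differential Geometry. Cambridge University Press (1994)
17. Vanden-Eijnden, E., Weare, J.: Rare event simulation of small noise diffusions. Comm. Pure Appl. Math. **65**, 1770–1803 (2012)
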